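\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\DEL}{\mathrm{DEL}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Lr}{L^{\mathrm{ref}}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\Leb}{\mathrm{L}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Machine learning of discrete field theories with guaranteed
non-degeneracy and near-optimal convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Offen proved that Gaussian process regression for a discrete Lagrangian density
converges to a density whose field equation holds on the observed motions. His
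theorem gives no rate, and the limit can be a null Lagrangian. We strengthen it
for field theories with a twist condition. For almost every prior mean in an
explicit finite-dimensional family, the limit has exactly the true solutions
near the data. From $N$ independent observations, predictions converge in
$\Leb^2$ at the rate $(\log N/N)^{r/D}$, where the density has $D$ scalar
arguments and Sobolev regularity $r+1$. No method attains a larger exponent. For
three-point and four-point densities it is twice the exponent that the fill
distance of the observed stencils provides. The estimates allow for measurement
errors and for densities outside the reproducing kernel Hilbert space. The proofs
rest on a rigidity theorem for discrete field theories and on a sampling
inequality for the discrete Euler--Lagrange operator.
\end{abstract}

\section{Introduction}

A discrete field theory is specified by a Lagrangian density, a function of the
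field values on one cell of a mesh. Its solutions are the stationary points of
the sum of this function over all cells \cite{MPS}. A density learned from
observed solutions is useful if it accepts the true motions, rejects the others,
and does so accurately after few observations. This article proves all three
properties for a kernel method.

\paragraph{Discrete Lagrangian data-driven models}
Neural network models of discrete densities were introduced by Qin \cite{Qin} and
developed by Offen and Ober-Bl\"obaum \cite{OOB}. In \cite{OffenPDE} Offen models
the density by a Gaussian process. He conditions it on the discrete
Euler--Lagrange equation $\DEL(L)(\fu)=0$ at observed stencils $\fu$, and on one
value and one momentum. His main theorem assumes that the true density $\Lr$ lies
in the reproducing kernel Hilbert space. It states that the posterior means
converge to the normalised density $L_\infty$ of least norm whose equation holds
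on the closure of the data. It does not give a rate, nor the converse implication
\begin{equation}\label{eq:converse}
\DEL(L_\infty)(\fu)=0\quad\Longrightarrow\quad\DEL(\Lr)(\fu)=0 .
\end{equation}
Non-degeneracy of the learned density is observed numerically in
\cite{OffenPDE} and left unproved.

For ordinary differential equations, the revised version of \cite{OffenODE}
proves rates of order $h^r$ in the fill distance $h$. These concern the
Euler--Lagrange residual, and the dynamics away from degeneracies. Later work
treats forced systems \cite{Ewering} and Gaussian approximations of the posterior
for noisy inputs \cite{OffenNoise}.

\paragraph{Ambiguity of Lagrangian densities and data-driven identification}
The obstacle to \eqref{eq:converse} is that many densities, including degenerate
ones, are consistent with the same motions. In \cite[Section 3]{OffenODE}
non-degeneracy is deduced from an additional normalisation under the hypothesis
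that there are no alternative Lagrangians. We need no such hypothesis. We show
that every consistent density of a discrete field theory is either degenerate
everywhere or non-degenerate everywhere on the observed region. For related
results on multipliers of partial differential equations see
\cite{AD,Henneaux,Biesecker}. In mechanics the spectrum of the multiplier is a
constant of motion \cite{HH}; here it is the same constant for all motions.

\paragraph{Novelty of article}
The results hold under a twist condition and a continuation condition
(Assumption~\ref{ass:W}), for fields with any number of components on meshes of
any dimension $n\ge2$.
\begin{enumerate}
\item We prove \eqref{eq:converse} near the data for almost every prior mean in
an explicit family (Theorem~\ref{thm:limit}). For the zero mean of
\cite{OffenPDE} it can fail, whatever normalisation values are chosen
(Remark~\ref{rem:fail}).
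\item We bound prediction errors and posterior standard deviations for finitely
many random observations (Theorem~\ref{thm:rate}). The rate is governed by the
number $D$ of arguments of the density. The data lie on a manifold of dimension
$D'>D$, so a bound $h^r$ in their fill distance gives at best $N^{-r/D'}$. For
the densities in \cite{OffenPDE} one has $D'=2D$, and for box cells in $3+1$
dimensions $D'=5D$.
\item We show that the exponent is optimal, even among adaptive and randomised
methods (Theorem~\ref{thm:lower}).
\item The true density only has to be approximable in the reproducing kernel
Hilbert space. For the Gaussian kernel and polynomial densities this gives
convergence faster than any power of $N$ (Corollary~\ref{cor:gauss}).
\end{enumerate}

Several tools are borrowed. That additive structure lowers the effective
dimension is a principle of Stone \cite{Stone}. The compactness argument for sums
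of functions in Lemma~\ref{lem:GN} follows Breiman and Friedman \cite{BF}. The
use of matrix concentration for recovery from random samples follows
\cite{CDL,KU}, and lower bounds by hidden bump functions are classical
\cite{Novak}.

\paragraph{Outline}
Section~\ref{sec:dyn} fixes the setting and proves rigidity.
Section~\ref{sec:frame} describes the estimator and the data, and
Section~\ref{sec:ex} verifies the assumptions in examples.
Section~\ref{sec:conv} states and proves the convergence theorems.
Section~\ref{sec:sum} is a summary, and Appendix~\ref{app:gauss} treats the
Gaussian kernel.

\section{Lagrangian dynamics}\label{sec:dyn}

\subsection{Discrete Euler--Lagrange equation}\label{sec:DEL}

Let $S=\{s_1,\dots,s_q\}\subset\Z^n$ be a cell with $q\ge3$ vertices. Fields take
values in $\R^d$. Put $D=qd$ and let $\Omega\subset\R^D$ be open and bounded. A
density is a function $L(x_1,\dots,x_q)$ on $\Omega$. A stencil is a family
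$\fu=(u_k)_{k\in\Lambda}$ of vectors in $\R^d$ indexed by $\Lambda=S-S$, and
$u_0$ is its centre. Its cells are $\pr_l\fu=(u_{s_j-s_l})_{j=1}^q$. On the set
$\hat\Omega$ of stencils with all cells in $\Omega$ define
\[
\DEL(L)(\fu)=\sum_{l=1}^q\nabla_lL(\pr_l\fu).
\]

We suppose that each index $l$ has a \emph{partner} $l'\ne l$ such that
$k_l=s_{l'}-s_l$ has only one representation as a difference of elements of $S$.
Then $u_{k_l}$ occurs only in $\pr_l\fu$, and $u_{-k_l}$ only in $\pr_{l'}\fu$.
For the simplex $\{0,e_1,\dots,e_n\}$ take $1'=2$ and $l'=1$ for $l\ge2$. For the
box $\{0,1\}^n$ take opposite vertices. When $n=2$ these cells give the
three-point and four-point densities of \cite{OffenPDE}. The \emph{twist
matrices} of $L$ are
\[
T_l(L)=\frac{\partial(\nabla_lL)}{\partial x_{l'}}\in\R^{d\times d}.
\]
Let $\Lr\in C^2(\overline\Omega)$ be the true density and
$\Sigma=\{\fu\in\hat\Omega:\DEL(\Lr)(\fu)=0\}$. The data will fill a region
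$W\subset\Sigma$.

\begin{assumption}\label{ass:W}
The set $W$ is non-empty, connected and relatively open in $\Sigma$. For each
$\fu\in W$:
\begin{itemize}
\item[(i)] (Twist) $T_l(\Lr)(\pr_l\fu)$ is invertible for $l=1,\dots,q$.
\item[(ii)] (Continuation) There are $l$ and $\fv\in W$ with
$\pr_{l'}\fv=\pr_l\fu$.
\end{itemize}
\end{assumption}

Condition (ii) says that one cell of $\fu$ is also seen from a neighbouring mesh
point. By (i), $W$ is a $C^1$ manifold of dimension $D'=d(|\Lambda|-1)$. We equip
it with its surface measure. We write $\fu=(v,y)$ with $y=u_{k_1}$. The basic
prediction task is to compute $y$ from $v$. For three-point densities this is one
time step at one mesh point.

\paragraph{Patches}
Fix $\fu^*\in W$. Let $\Lambda^\circ=\Lambda\setminus\{k_1,\dots,k_q\}$ and
$\Lambda_l=(S-s_l)\setminus\{k_l\}\subset\Lambda^\circ$. Put
\[
z_k=u_k-u_k^*\quad(k\in\Lambda^\circ),\qquad
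w_l=\nabla_l\Lr(\pr_l\fu)-\nabla_l\Lr(\pr_l\fu^*)\quad(1\le l\le q).
\]
By (i) and the inverse function theorem, $(z_{\Lambda_l},w_l)$ are local $C^1$
coordinates for the cell $\pr_l\fu$, and $(z,w)$ are local coordinates for $\fu$.
In these coordinates
\begin{equation}\label{eq:additive}
\DEL(\Lr)=\sum_lw_l,\qquad \DEL(L)=\sum_lf_l(z_{\Lambda_l},w_l),
\end{equation}
where $f_l$ represents $\nabla_lL$. For $I=[-a,a]^d$ with small $a\in(0,1]$, the
\emph{patch}
\[
P=I^{\Lambda^\circ}\times H,\qquad H=\Big\{w\in I^q:\sum_lw_l=0\Big\},
\]
is a compact neighbourhood of $\fu^*$ in $W$. Its \emph{core} $P^\circ$ is the
part where all coordinates have modulus less than $a/q$. Each $\pr_l$ maps
$P^\circ$ onto a neighbourhood of $\pr_l\fu^*$, because any small $w_l$ can be
compensated by setting one other $w_j=-w_l$.

\subsection{Ambiguity of discrete Lagrangian densities}

For $L\in C^2(\Omega)$ define the residual and the multiplier on $W$ by
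\[
F_L=\DEL(L)|_W,\qquad M_L(\fu)=\big(T_1(L)\,T_1(\Lr)^{-1}\big)(\pr_1\fu).
\]
We write $\dd F_L$ for the derivative along $W$, and $\partial$ for the
derivative in all stencil variables. The linear map
$\partial\DEL(L)-M_L\,\partial\DEL(\Lr)$ vanishes in the $y$-directions. On the
complementary tangent space of $W$ it equals $\dd F_L$. Hence
\begin{equation}\label{eq:mult}
\big|\partial\DEL(L)(\fu)-M_L(\fu)\,\partial\DEL(\Lr)(\fu)\big|
\le C\,|\dd F_L(\fu)|
\end{equation}
uniformly on compact subsets of $W$, with $C$ independent of $L$. Fix a base
stencil $\fu_b\in W$.

\begin{proposition}\label{prop:rigid}
Let Assumption~\ref{ass:W} hold and let $Q\subset W$ be compact. There are a
compact set $Q'\subset W$, a constant $C$ and matrices $X(\fu)$ with
$|X(\fu)^{\pm1}|\le C$ such that
\[
\big|M_L(\fu)-X(\fu)M_L(\fu_b)X(\fu)^{-1}\big|\le C\sup_{Q'}|\dd F_L|
\qquad\text{for all }\fu\in Q,\ L\in C^2(\Omega).
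\]
\end{proposition}

\begin{proof}
Fix $\fu^*\in W$. By (ii), choose $l$ and $\fv^*\in W$ with
$\pr_{l'}\fv^*=\pr_l\fu^*=:x^*$. Take patches about $\fu^*$ and $\fv^*$. We write
$\approx$ for equality up to $C\sup|\dd F_L|$, the supremum being over these two
patches.

\emph{Step 1: the multiplier depends only on the centre.}
For each $j$, the $u_{k_j}$-block of \eqref{eq:mult} gives
\begin{equation}\label{eq:cellmult}
M_L(\fu)\approx\big(T_j(L)\,T_j(\Lr)^{-1}\big)(\pr_j\fu).
\end{equation}
So $M_L(\fu)\approx M_L(\fu')$ whenever two stencils of a patch have the same
$j$th cell for some $j$.

Start from a point $(z,w)$ of the core. For $i=1,\dots,q-1$ in turn, replace
$(w_i,w_q)$ by $(0,w_q+w_i)$. Each move stays in the patch. It preserves the
$j$th cell for $j\notin\{i,q\}$, and such a $j$ exists since $q\ge3$. Next set
the $z_k$ with $k\ne0$ to zero, one at a time. Each of these moves preserves the
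$j$th cell if $k\notin S-s_j$. Such a $j$ exists, since a finite set $S$ cannot
contain $S+k$. The end point depends only on $z_0$. Therefore
\begin{equation}\label{eq:centre}
M_L(\fu)\approx M_L(\fu')\quad\text{if $\fu,\fu'$ lie in the same core and
$u_0=u_0'$.}
\end{equation}

\emph{Step 2: symmetry of second derivatives.}
Let $\fu$ and $\fv$ lie in the two patches, with $\pr_l\fu=\pr_{l'}\fv=x$. Put
$T=T_l(\Lr)$. The block of \eqref{eq:mult} at $\fv$ with index $-k_l$ reads
$T_l(L)(x)^\top\approx M_L(\fv)T(x)^\top$. Together with \eqref{eq:cellmult},
\begin{equation}\label{eq:helm}
M_L(\fu)\approx T(x)M_L(\fv)^\top T(x)^{-1}.
\end{equation}

\emph{Step 3: moving the centre.}
Let $\fu\in W$ be close to $\fu^*$, and let $x$ be $x^*$ with its $l$th entry
replaced by $u_0$. There are $\fu'$ and $\fv'$ in the two cores with
$\pr_l\fu'=\pr_{l'}\fv'=x$. The centre of $\fu'$ is $x_l=u_0$. The centre of
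$\fv'$ is $x_{l'}=x^*_{l'}$, which is also the centre of $\fv^*$. By
\eqref{eq:centre} and \eqref{eq:helm},
\begin{align*}
M_L(\fu)\approx M_L(\fu')&\approx T(x)M_L(\fv')^\top T(x)^{-1}\\
&\approx T(x)M_L(\fv^*)^\top T(x)^{-1}\approx XM_L(\fu^*)X^{-1},
\end{align*}
where $X=T(x)T(x^*)^{-1}$ does not depend on $L$.

\emph{Step 4: connectedness.}
Call two points of $W$ related if an estimate of the asserted form holds between
them, for some $X$, $Q'$ and $C$. This is an equivalence relation. Its classes
are open by Step 3, so there is only one. The estimate of Step 3 is uniform near
$\fu^*$, and a finite cover of $Q$ completes the proof.
\end{proof}

\begin{corollary}[Rigidity]\label{cor:rigid}
Under Assumption~\ref{ass:W} there is an open neighbourhood $\mathcal U$ of $W$
in $\hat\Omega$ with the following property. Let $L\in C^2(\Omega)$ satisfy
$\DEL(L)=0$ on $W$. Then, locally on $\mathcal U$,
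\[
\DEL(L)(\fu)=\hat M(u_0)\,\DEL(\Lr)(\fu),
\]
and every matrix $\hat M(u_0)$ is similar to $M_L(\fu_b)$.
\end{corollary}

\begin{proof}
Now $\dd F_L=0$, so all relations $\approx$ above are equalities. On a core,
$M_L=\hat M(u_0)$ by \eqref{eq:centre}. By \eqref{eq:cellmult},
$\partial f_l/\partial w_l=T_l(L)T_l(\Lr)^{-1}=\hat M(u_0)$ whenever the entries
of $(z_{\Lambda_l},w_l)$ have modulus less than $a/q$. On the corresponding open
cube in stencil space, $\DEL(L)-\hat M(u_0)\sum_lw_l$ is thus independent of $w$.
It vanishes at $w=0$. Let $\mathcal U$ be the union of these cubes. The
similarity follows from Proposition~\ref{prop:rigid}.
\end{proof}

\begin{remark}
For $d=1$ the factor is a constant, so scalar theories have no alternative
Lagrangians near $W$. For any $d$, the operators $\DEL(L)|_{\mathcal U}$ of
consistent densities form a space of dimension at most $d^2$, because
$M_L(\fu_b)$ determines them. Both statements fail for $q=2$: every function of
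$x_2-x_1$ is consistent with the free particle.
\end{remark}

\subsection{Normalisation of discrete Lagrangian densities}

Let $x_b=\pr_1\fu_b$ and define
\[
\Phi_b(L)=\big(\nabla_2L(x_b),L(x_b)\big),\qquad \tau(L)=T_1(L)(x_b).
\]
As in \cite{OffenPDE} we prescribe $\Phi_b(L)=(p_b,c_b)$. Any density can be made
to satisfy this by adding an affine function of $x_2-x_1$, which does not change
$\DEL(L)$. By Corollary~\ref{cor:rigid}, a consistent density has exactly the
true solutions in $\mathcal U$ as soon as $\tau(L)$ is invertible. For $d\ge2$
the attainable values of $\tau(L)$ depend on the unknown theory, so we do not
prescribe one. We let $\tau$ enter the prior mean instead.

\section{Data-driven framework}\label{sec:frame}

\subsection{Reproducing kernel Hilbert spaces and the posterior}

Let $B$ be the reproducing kernel Hilbert space of a kernel $K$ on $\Omega$, and
assume that it embeds continuously into $C^2(\overline\Omega)$. For
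$Z\in\R^{d\times d}$ consider the Gaussian process with covariance $K$ and mean
\[
\tau^*Z=\sum_{i,j=1}^dZ_{ij}\,
\frac{\partial^2K(x,\cdot)}{\partial x_{1,i}\,\partial x_{1',j}}\Big|_{x=x_b}.
\]
Let $\mathfrak U_N\subset\hat\Omega$ be a finite list of measured stencils, and
let $[L]_N$ be the root mean square of $|\DEL(L)|$ over the list. For $\eta\ge0$
put
\[
|L|_N^2=\|L\|_B^2+\eta^{-2}[L]_N^2 .
\]
For $\eta=0$ the last term means $0$ if $[L]_N=0$ and $\infty$ otherwise.
Condition the process on the normalisation, and on $\DEL=0$ at $\mathfrak U_N$
with noise variance $\eta^2\,\#\mathfrak U_N$. By the usual variational
characterisation (see \cite{OS}), the posterior mean is
\[
L_N=L_N(Z)=\operatorname*{argmin}_{\Phi_b(L)=(p_b,c_b)}
\Big(|L|_N^2-2\langle Z,\tau(L)\rangle\Big).
\]
The estimator of \cite{OffenPDE} is the case $Z=0$, $\eta=0$. The choice of $Z$
affects neither the Gram matrix nor the posterior covariance.

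The set $B_N=\{L\in B:\Phi_b(L)=0,\ |L|_N<\infty\}$ is a Hilbert space with norm
$|\cdot|_N$. Let $\tau_N$ be the restriction of $\tau$ to $B_N$. Suppose that
$L^\flat$ is normalised and $|L^\flat|_N<\infty$. The minimiser $L_N(0)$ is
$|\cdot|_N$-orthogonal to $B_N$, and therefore
\begin{equation}\label{eq:split}
L_N(Z)=L_N(0)+\tau_N^*Z,\qquad
|L_N(0)|_N^2+|L^\flat-L_N(0)|_N^2=|L^\flat|_N^2 .
\end{equation}
The posterior standard deviation of $\DEL$ at $\fu$, maximised over directions in
$\R^d$, is
\[
\sigma_N(\fu)=\sup\{|\DEL(L)(\fu)|:L\in B_N,\ |L|_N\le1\}.
\]

\subsection{Data and approximation assumptions}

\begin{assumption}\label{ass:data}
There are $N$ independent, identically distributed experiments. The $i$th one
produces $m$ stencils $\fu_{i1},\dots,\fu_{im}\in\Sigma$, which may depend on
each other arbitrarily. Let $\nu$ be the average of their $m$ laws. Near each
point of $W$, the measure $\nu$ is bounded below by a positive multiple of
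surface measure.
\end{assumption}

\begin{assumption}\label{ass:approx}
The numbers $\eta\in[0,1]$ and $R\ge1$, which may depend on $N$, have the
following properties. The list $\mathfrak U_N$ consists of stencils
$\tilde\fu_{ij}\in\hat\Omega$ with $|\tilde\fu_{ij}-\fu_{ij}|\le\eta$. There is
$L^\flat\in B$ with
\[
\Phi_b(L^\flat)=(p_b,c_b),\qquad\|L^\flat\|_B\le R,\qquad
\|L^\flat-\Lr\|_{C^2(\overline\Omega)}\le\eta .
\]
\end{assumption}

In the setting of \cite{OffenPDE} the data are exact and $\Lr\in B$ is
normalised. We call this the \emph{exact case}, and take $\eta=0$,
$L^\flat=\Lr$ and a fixed $R$.

\section{Examples}\label{sec:ex}

\subsection{Discrete wave equation}

For a smooth potential $V$ consider
\[
\Lr(x)=\frac{|x_2-x_1|^2}{2\Delta t^2}-\frac{|x_3-x_1|^2}{2\Delta x^2}-V(x_1).
\]
All twist matrices are non-zero multiples of the identity. Take a spatially
periodic mesh with at least three points in space and finitely many, but at least
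three, time levels. In one experiment, draw the first two levels from a positive
continuous probability density on a bounded connected open set that contains a
constant solution. Record the stencils at all interior mesh points of the
resulting field $(u^i_j)$. Let $W$ be the set of stencils that can occur, and let
$\Omega$ be a ball containing their cells.

Time stepping is a diffeomorphism on pairs of consecutive levels. The stencil at
$(i,j)$ is parametrised by five values on the levels $i-1,i$ and by
$u^{i+1}_{j-1}$. The last value can be varied separately through
$u^{i-1}_{j-1}$. So the map from initial data to each stencil is a submersion
into $\Sigma$. Hence $W$ is open and Assumption~\ref{ass:data} holds. The images
of these maps are connected and share the constant stencil, so $W$ is connected.
The stencil at $(i,j-1)$ provides the continuation with $l=3$. Thus
Assumption~\ref{ass:W} holds.

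\subsection{Discrete Schr\"odinger equation and other global twists}
\label{sec:global}

Let $\Lr\in C^2(\R^D)$, and suppose that each map $x_{l'}\mapsto\nabla_l\Lr(x)$
is a diffeomorphism of $\R^d$. Suppose also that $(1')'=1$, as for simplices and
boxes. The coordinates $(z,w)$ are then global. For each $l$ they identify the
set of all solution stencils with $\R^D\times\R^{D'-D}$, the first factor being
$\pr_l$. Let $W_l$ correspond to $O\times O'$ for large balls $O,O'$ independent
of $l$. Then $W=W_1\cup W_{1'}$ satisfies Assumption~\ref{ass:W} for large
$\Omega$, and it contains any prescribed compact set of solution stencils.

This covers the four-point density of the linear Schr\"odinger equation in
\cite[Section 4.2]{OffenPDE}. Its twist matrices are constant and have the form
$\pm\frac1{4\Delta t}\big(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\big)
+\lambda\,\mathrm{Id}$ with real $\lambda$, so they are invertible.

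\section{Convergence Analysis}\label{sec:conv}

\subsection{Statement of convergence theorems}

The convergence assertion in the first theorem is that of \cite{OffenPDE}, with a
prior mean added. The two numbered assertions are new.

\begin{theorem}[The limit is a true Lagrangian]\label{thm:limit}
Let Assumption~\ref{ass:W} hold, and consider the exact case. Let $\mathfrak U_N$
be increasing lists in $\Sigma$ such that the closure of their union contains
$W$. For each $Z$, the means $L_N(Z)$ converge in $B$ to a normalised density
$L_\infty(Z)$ with $\DEL(L_\infty(Z))=0$ on $W$. Moreover:
\begin{enumerate}
\item The function $\pi(Z)=\det\tau(L_\infty(Z))$ is a non-zero polynomial of
degree at most $d$.
\item If $\pi(Z)\ne0$, and hence for almost every $Z$,
\[
\DEL(L_\infty(Z))(\fu)=0\iff\DEL(\Lr)(\fu)=0\qquad\text{for all }
\fu\in\mathcal U .
\]
For $d=1$ the two operators then differ on $\mathcal U$ by a non-zero constant
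factor.
\end{enumerate}
\end{theorem}

\begin{remark}[The zero mean can fail]\label{rem:fail}
Let $\fu_b\in W$ be a constant stencil, and let $JL$ be the affine Taylor
polynomial of $L$ at $x_b$. Let $B$ be a Sobolev space $H^s(\Omega)$ with
$s>D/2+2$, equipped with the equivalent norm
\[
\|L\|_B^2=|L(x_b)|^2+|\nabla L(x_b)|^2+\|L-JL\|_{H^s}^2 .
\]
If $L$ is consistent on $W$, then $\DEL(JL)\equiv\DEL(L)(\fu_b)=0$. Also
$\Phi_b(JL)=\Phi_b(L)$ and $\|JL\|_B\le\|L\|_B$. The least-norm limit
$L_\infty(0)$ is therefore an affine null Lagrangian for every $(p_b,c_b)$.
\end{remark}

For the rates, fix an integer $r>D/2+1$ and put $\alpha=r-D/2\ge3/2$. Let
$H^{r+1}(\Omega)$ be the space of restrictions of functions in $H^{r+1}(\R^D)$,
with the quotient norm $\|\cdot\|$. By Sobolev embedding, its elements have
extensions whose $C^{2,1/2}(\R^D)$ norm is at most $C\|L\|$. Put
\[
h=\max\Big\{\Big(\frac{\log N}{N}\Big)^{1/D},\ \eta^{1/r}\Big\},\qquad
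\kappa=1+R\,|\tau(L_N)^{-1}| ,
\]
with $\kappa=\infty$ if $\tau(L_N)$ is singular.

\begin{theorem}[Convergence rates]\label{thm:rate}
Let Assumptions~\ref{ass:W}--\ref{ass:approx} hold. Let $\Lr\in H^{r+1}(\Omega)$,
let $B$ embed continuously into $H^{r+1}(\Omega)$, and let $Q\subset W$ be
compact. There are positive constants $c_0,c,C,N_0$, independent of $N$, $\eta$,
$R$, $Z$ and $\delta$, with the following properties.

For $N\ge N_0$, with probability at least $1-N^{-2}$ over the data, assertions 1
and 2 hold for all $Z\in[-1,1]^{d\times d}$.
\begin{enumerate}
\item (Uncertainty) $\sup_Q\sigma_N\le Ch^\alpha$.
\item (Prediction) Suppose that $\kappa^3h^{\alpha-1}\le c$. For each
$(v,y)\in Q$, the learned equation $\DEL(L_N)(v,y_N)=0$ has exactly one solution
with $|y_N-y|\le c_0\kappa^{-2}$, and
\[
\|y_N-y\|_{\Leb^p(Q)}\le C\kappa\,h^{\alpha+D/p}\qquad(2\le p\le\infty).
\]
\item (Non-degeneracy) Let $\eta\le c$ and $0<\delta<1$. Fix any data, and draw
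$Z$ uniformly from $[-1,1]^{d\times d}$. Then $\kappa\le C\delta^{-d}R^{3d}$ with
probability at least $1-\delta$.
\end{enumerate}
In particular, in the exact case and for almost every $Z\in[-1,1]^{d\times d}$,
almost surely
\begin{equation}\label{eq:headline}
\|y_N-y\|_{\Leb^p(Q)}=O\Big(\Big(\frac{\log N}{N}\Big)^{\beta_p}\Big),
\qquad\beta_p=\frac rD-\frac12+\frac1p .
\end{equation}
More precisely, \eqref{eq:headline} holds whenever $\pi(Z)\ne0$. This includes
the estimator of \cite{OffenPDE} if $\pi(0)\neq0$.
\end{theorem}

\begin{corollary}[Predicted fields]\label{cor:fields}
Consider an initial or boundary value problem on a finite mesh, with as many
discrete Euler--Lagrange equations as unknowns. Let $U$ be a solution for $\Lr$
with invertible Jacobian and with all stencils in $Q$. In the situation of
assertion 2, with constants depending also on $U$, the problem for $L_N$ has
exactly one solution $U_N$ with $|U_N-U|\le c_0\kappa^{-2}$. It satisfies
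$|U_N-U|\le C\kappa h^\alpha$.
\end{corollary}

To state optimality, let $S$ be a simplex or a box. Let $L_0$ be a quadratic form
with invertible twist matrices, such as the density of the linear wave or
Schr\"odinger equation. If $\varphi$ is small in $H^{r+1}(\R^D)$, then
$L=L_0+\varphi$ is of the kind treated in Section~\ref{sec:global}. Its solution
stencils form a graph $y=g_L(v)$ over $\R^{D'}$. Evaluations of $g_L$ at
independent uniform points of a large ball satisfy Assumption~\ref{ass:data}, so
\eqref{eq:headline} applies with $B=H^{r+1}(\Omega)$.

\begin{theorem}[Optimality of the exponent]\label{thm:lower}
Let $V\subset\R^{D'}$ be a ball, $2\le p\le\infty$, $\varepsilon>0$ sufficiently
small, and $0<a_N\to0$. Let $\hat g_N$ be any measurable estimators that use $N$
exact evaluations of $g_L$, at points that may be chosen adaptively and at
random. There is one density $L=L_0+\varphi$ with
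$\|\varphi\|_{H^{r+1}(\R^D)}\le\varepsilon$ such that
\[
\limsup_{N\to\infty}\ \mathbb P\big(\|\hat g_N-g_L\|_{\Leb^p(V)}\ge
a_NN^{-\beta_p}\big)\ge\tfrac14 .
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:limit}}

The normalised densities in $B$ that fit $\mathfrak U_N$ form a closed affine
space $A_N$. These spaces decrease, and their intersection $A$ contains $\Lr$.
The mean $L_N$ is the point of $A_N$ nearest to $\tau^*Z$. For $N'\ge N$,
\[
\|L_{N'}-L_N\|_B^2=\|L_{N'}-\tau^*Z\|_B^2-\|L_N-\tau^*Z\|_B^2 .
\]
The distances on the right increase and are bounded by the distance from
$\tau^*Z$ to $A$. So $L_N$ converges to the point $L_\infty(Z)$ of $A$ nearest to
$\tau^*Z$. By continuity, all elements of $A$ are consistent on $W$.

Let $\Pi$ be the orthogonal projection onto the linear space $A-\Lr$. Then
\[
\tau(L_\infty(Z))=\tau(L_\infty(0))+(\tau\Pi)(\tau\Pi)^*Z .
\]
Hence $\pi$ is a polynomial of degree at most $d$. The finite-rank operators
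$(\tau\Pi)(\tau\Pi)^*$ and $\tau\Pi$ have the same range, and this range contains
$\tau(\Lr-L_\infty(0))$. Thus $\tau(L_\infty(Z))=\tau(\Lr)$ for some $Z$, and
$\pi(Z)\ne0$ there. Assertion 2 follows from Corollary~\ref{cor:rigid}, since
$M_L(\fu_b)=\tau(L)\tau(\Lr)^{-1}$. \qed

\subsection{Setting and proof of Theorem~\ref{thm:rate}}

We work under the hypotheses of Theorem~\ref{thm:rate}. The first lemma says
that residuals obey the interpolation inequality of dimension $D$, although they
are functions on a manifold of dimension $D'$.

\begin{lemma}\label{lem:GN}
For every sufficiently small patch $P$ there is $C$ such that, for all
$L\in H^{r+1}(\Omega)$ and $0<t\le1$,
\[
\sup_P|F_L|+t\sup_P|\dd F_L|\le
Ct^{-D/2}\big(\|F_L\|_{\Leb^2(P)}+t^r\|L\|\big).
\]
\end{lemma}

\begin{proof}
We treat each of the $d$ components separately. On $P$ we use normalised Lebesgue
measure in the coordinates $(z,w)$, which is comparable to surface measure. The
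summands in \eqref{eq:additive} can cancel. We will replace them by summands that
are individually controlled by $F_L$.

\emph{Step 1: regularity in the coordinates.}
For an integer $r>D/2+1$, the orientation-preserving $C^1$ diffeomorphisms $\phi$
of $\R^D$ with $\phi-\mathrm{id}\in H^r$ form a group, and $f\mapsto f\circ\phi$
is bounded on $H^r(\R^D)$ \cite{IKT}. Up to an invertible affine map, the chart
$x\mapsto(z_{\Lambda_l},w_l)$ equals $\mathrm{id}+g$, where $g$ is locally in
$H^r$ and vanishes with its derivative at $\pr_l\fu^*$. Cutting off $g$ at a
small scale gives a diffeomorphism of the above class. So for small patches
\[
\|f_l\|_{H^r(I^q)}\le C\|L\| .
\]

\emph{Step 2: sums on $H$.}
Let $w$ be uniformly distributed on $H$. The density $\omega$ of $w_l$ is
proportional to the density of a sum of $q-1\ge2$ independent uniform vectors in
$I$, evaluated at $-w_l$. Hence $\omega$ is bounded above and below on $I$.
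Similarly, each pair $(w_j,w_l)$ with $j\ne l$ has a bounded density, because
$q-2\ge1$. Consider
\[
\mathcal A\colon\Leb^2(I,\omega)^q\to\Leb^2(H),\qquad
\mathcal Ag=\sum_lg_l(w_l).
\]
The diagonal blocks of $\mathcal A^*\mathcal A$ are identities. The other blocks
are integral operators with bounded kernels, and so they are compact. Therefore
$\ker\mathcal A$ is finite-dimensional and, with $\Pi_0$ the orthogonal
projection onto it,
\begin{equation}\label{eq:closed}
\|g-\Pi_0g\|_{\Leb^2}\le C\|\mathcal Ag\|_{\Leb^2(H)} .
\end{equation}

The kernel consists of affine functions, as for Pexider's functional equation.
Indeed, use $w_1,\dots,w_{q-1}$ as coordinates on the interior of $H$.
Differentiate $\mathcal Ag=0$, in the sense of distributions, once in $w_1$ and
once in $w_2$. This leaves $(\nabla^2g_q)(-w_1-\dots-w_{q-1})=0$. So $g_q$ is
affine, and by symmetry all $g_l$ are.

\emph{Step 3: separation of the variables $z$.}
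Let $E_k$ denote averaging over $z_k\in I$. For $J\subset\Lambda^\circ$ put
\[
E^J=\prod_{k\in J}(1-E_k)\prod_{k\in\Lambda^\circ\setminus J}E_k .
\]
These are orthogonal projections on $\Leb^2(P)$ that sum to the identity (the
Hoeffding decomposition). The function $g_{J,l}=E^Jf_l$ depends only on
$(z_J,w_l)$, and its $H^r$ norm is at most $C\|L\|$. It vanishes unless
$J\subset\Lambda_l$, so only sets with $|J|\le q-1$ occur.

For each fixed $z_J$ put $\tilde g_J=(1-\Pi_0)g_J$, where $g_J=(g_{J,l})_l$. Then
$\mathcal A\tilde g_J=\mathcal Ag_J=E^JF_L$. The function $\Pi_0g_J$ is a finite
sum of fixed affine functions. Their coefficients are integrals of
$g_J(z_J,\cdot)$ against fixed bounded functions, so they have $H^r$ norm at most
$C\|L\|$ in $z_J$. Squaring \eqref{eq:closed} and integrating over $z_J$, we
obtain
\begin{gather*}
F_L=\sum_{|J|\le q-1}\sum_{l=1}^q\tilde g_{J,l}(z_J,w_l)\quad\text{on }P,\\
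\|\tilde g_{J,l}\|_{\Leb^2}\le C\|F_L\|_{\Leb^2(P)},\qquad
\|\tilde g_{J,l}\|_{H^r}\le C\|L\| .
\end{gather*}

\emph{Step 4: interpolation.}
Each summand $g$ is defined on a cube of dimension at most $qd=D$. The embedding
$H^r\subset C^1$, rescaled to subcubes of side $at$, gives
\[
\|g\|_\infty+t\|\nabla g\|_\infty\le
Ct^{-D/2}\big(\|g\|_{\Leb^2}+t^r\|g\|_{H^r}\big).
\]
Summing these inequalities proves the lemma.
\end{proof}

Let $\rho_N(L)$ be the root mean square of $|\DEL(L)|$ over the $mN$ true
stencils $\fu_{ij}$.

\begin{proposition}[Sampling inequality]\label{prop:sampling}
Let $P$ be a sufficiently small patch. For large $N$, with probability at least
$1-N^{-3}$,
\[
\|F_L\|_{\Leb^2(P)}\le C\Big(\rho_N(L)+\Big(\frac{\log N}N\Big)^{r/D}\|L\|\Big)
\qquad\text{for all }L\in H^{r+1}(\Omega).
\]
\end{proposition}

\begin{proof}
Put $t=(C_1\log N/N)^{1/D}$, where $C_1\ge1$ is chosen below and $N$ is so large
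that $t\le1$. Define independent random quadratic forms and their common mean by
\begin{align*}
\Gamma_i(L)&=\frac1m\sum_{j:\,\fu_{ij}\in P}|F_L(\fu_{ij})|^2+t^{2r}\|L\|^2,\\
\Gamma(L)&=\int_P|F_L|^2\,\dd\nu+t^{2r}\|L\|^2 .
\end{align*}
By Assumption~\ref{ass:data}, $\|F_L\|^2_{\Leb^2(P)}\le C\Gamma(L)$.
Lemma~\ref{lem:GN} then gives $\Gamma_i\le C_2t^{-D}\Gamma$, with $C_2$
independent of $t$.

We reduce to finite dimension. Extend $L$ to $\R^D$ with the same norm, multiply
by a fixed cut-off equal to one near $\overline\Omega$, and regard the result as
periodic on a large cube. Let $L'$ be its Fourier series truncated at frequency
$t^{-r}$. The functions $L'|_\Omega$ lie in a space $\mathcal V$ of dimension at
most $Ct^{-rD}\le CN^r$. By the Cauchy--Schwarz inequality and $\alpha>1$,
\begin{equation}\label{eq:trunc}
\|L'\|\le C\|L\|,\qquad
\|L-L'\|_{C^1(\overline\Omega)}\le Ct^{r\alpha}\|L\|\le Ct^r\|L\| .
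\end{equation}

We use the matrix Chernoff bound \cite[Theorem 1.1]{Tropp} in the following form.
Let $Y_1,\dots,Y_N$ be independent positive semi-definite $k\times k$ matrices
with mean $\mathrm{Id}$ and norm at most $b$. Then
$\frac1N\sum_iY_i\ge\frac12\mathrm{Id}$ with probability at least
$1-ke^{-N/(8b)}$. Apply this to the matrices of the $\Gamma_i$ in a
$\Gamma$-orthonormal basis of $\mathcal V$. The failure probability is at most
$CN^{r-C_1/(8C_2)}$. This is below $N^{-3}$ for a suitable $C_1$ and large $N$.
Outside the failure event,
\[
\|F_{L'}\|_{\Leb^2(P)}^2\le C\,\Gamma(L')\le
2C\big(\rho_N(L')^2+t^{2r}\|L'\|^2\big)\qquad\text{for all }L'\in\mathcal V .
\]
The estimates \eqref{eq:trunc} transfer this inequality to $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We bound the residual first, then the inverse multiplier, and then the
prediction error. The last two steps control $\kappa$.

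\emph{Step 1: the residual.}
Take $Q'$ from Proposition~\ref{prop:rigid}, and cover $Q\cup Q'$ by finitely
many small patches. For $N\ge N_0$, Proposition~\ref{prop:sampling} holds on all
of them with probability at least $1-N^{-2}$. We work on this event.

The function $\DEL(L)$ is Lipschitz with constant $C\|L\|$. So for
$|L|_N<\infty$,
\[
\rho_N(L)\le[L]_N+C\eta\|L\|\le C\eta|L|_N\le Ch^r|L|_N .
\]
Proposition~\ref{prop:sampling} gives $\|F_L\|_{\Leb^2(P)}\le Ch^r|L|_N$ on each
patch. Apply Lemma~\ref{lem:GN} with $t=h$, and interpolate between $\Leb^2$ and
$\Leb^\infty$. This yields
\begin{equation}\label{eq:res}
\|F_L\|_{\Leb^p(Q)}\le Ch^{\alpha+D/p}|L|_N,\qquad
\sup_{Q\cup Q'}\big(|F_L|+h|\dd F_L|\big)\le Ch^{\alpha}|L|_N .
\end{equation}
Assertion 1 follows.

\emph{Step 2: the multiplier.}
Assumption~\ref{ass:approx} and $\DEL(\Lr)(\fu_{ij})=0$ give
$[L^\flat]_N\le C\eta$. Hence $|L^\flat|_N\le CR$. Since
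$\|\tau_N\|\le\|\tau\|$, equation \eqref{eq:split} gives $|L_N|_N\le CR$. These
bounds hold for any data.

Put $L=L_N/R$. Then $|L|_N\le C$ and $|M_L(\fu_b)^{-1}|\le C\kappa$. By
Proposition~\ref{prop:rigid} and \eqref{eq:res}, $M_L(\fu)$ lies within
$Ch^{\alpha-1}$ of $X(\fu)M_L(\fu_b)X(\fu)^{-1}$. If $\kappa h^{\alpha-1}$ is
small enough, a Neumann series gives
\begin{equation}\label{eq:inv}
\sup_Q|M_L^{-1}|\le C\kappa .
\end{equation}

\emph{Step 3: the prediction.}
Let $\fu=(v,y)\in Q$ and $T=T_1(L)(\pr_1\fu)$. By \eqref{eq:inv},
$|T^{-1}|\le C\kappa$. Consider the map
\[
\Psi(y')=y'-T^{-1}\DEL(L)(v,y').
\]
The second derivatives of $L$ have bounded $C^{1/2}$ norm, so the derivative of
$\Psi$ has norm at most $C\kappa|y'-y|^{1/2}$. For small $c_0$, the map $\Psi$ is
therefore defined on the ball $|y'-y|\le c_0\kappa^{-2}$ and has Lipschitz
constant at most $\frac12$ there. If $c$ is small, then also
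\[
|\Psi(y)-y|\le C\kappa|F_L(\fu)|\le C\kappa h^\alpha\le\tfrac12c_0\kappa^{-2}.
\]
So $\Psi$ has a unique fixed point $y_N$ in the ball, and
$|y_N-y|\le C\kappa|F_L(\fu)|$. With \eqref{eq:res} this proves assertion 2.

\emph{Step 4: non-degeneracy for random $Z$.}
Put $G=\tau_N\tau_N^*$. By \eqref{eq:split},
\[
\pi_N(Z)=\det\tau(L_N(Z))=\det\big(\tau(L_N(0))+GZ\big)
\]
is a polynomial of degree at most $d$. The function $f=L^\flat-L_N(0)$ lies in
$B_N$, and $|f|_N\le CR$. For $\lambda>0$ put $Z_*=(G+\lambda)^{-1}\tau_Nf$.
Since $\|(G+\lambda)^{-2}G\|\le1/(4\lambda)$, we have
\[
|Z_*|\le CR\lambda^{-1/2},\qquad\tau(L_N(Z_*))=\tau(L^\flat)-\lambda Z_* .
\]
Choose $\lambda=c_1^2R^{-2}$. Then $\tau(L_N(Z_*))$ lies within $C(c_1+\eta)$ of
the invertible matrix $\tau(\Lr)$. For a small fixed $c_1$ and $\eta\le c$ we get
$|\pi_N(Z_*)|\ge\frac12|\det\tau(\Lr)|$ and $|Z_*|\le CR^2$. Write
$\mathcal Z=[-1,1]^{d\times d}$. Equivalence of norms on polynomials of degree at
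most $d$ now gives $\sup_{\mathcal Z}|\pi_N|\ge C^{-1}R^{-2d}$.

The Brudnyi--Ganzburg inequality \cite{BG} states the following. If $f$ is a
polynomial of degree at most $d$, $\mathcal Z\subset\R^k$ is a convex body and
$E\subset\mathcal Z$ has positive measure, then
$\sup_{\mathcal Z}|f|\le(4k|\mathcal Z|/|E|)^d\sup_E|f|$. Apply it to the
sublevel sets of $\pi_N$. With probability at least $1-\delta$,
\[
|\pi_N(Z)|\ge C^{-1}\delta^dR^{-2d}.
\]
As $|\tau(L_N)|\le CR$, Cramer's rule gives
$|\tau(L_N)^{-1}|\le C\delta^{-d}R^{3d-1}$. This is assertion 3.

\emph{Step 5: the exact case.}
Almost surely the closure of the data is the support of $\nu$, which contains
$W$. So Theorem~\ref{thm:limit} applies, and its limit does not depend on the
sample. If $\pi(Z)\ne0$, then $\tau(L_N)$ converges to an invertible matrix, and
$\kappa$ is eventually bounded. By the Borel--Cantelli lemma, assertion 2 applies
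for all large $N$. This proves \eqref{eq:headline}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fields}]
Let $\fu_j$ be the stencils of $U$, and let $\mathcal J$ be the Jacobian of the
true system at $U$. By \eqref{eq:mult} and \eqref{eq:res}, the system for
$L=L_N/R$ has Jacobian $\mathrm{diag}(M_L(\fu_j))\,\mathcal J+O(h^{\alpha-1})$ at
$U$. By \eqref{eq:inv} its inverse has norm at most $C\kappa$. The residual at
$U$ is $O(h^\alpha)$. The contraction argument of Step 3 now applies to the whole
system.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1: perturbations of the density change the prediction.}
The solution stencils of $L_0$ form a linear space. For $l\ne1$, choose
$j\notin\{1,l\}$ and move $w_l,w_j$ in opposite directions. This changes $\pr_l$
but not $\pr_1$. So $\pr_1=\pr_l$ holds only on a proper subspace. We can thus
pick $v^*$ in the interior of $V$ such that the first cell $x^*$ of
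$(v^*,g_{L_0}(v^*))$ differs from all its other cells.

For $\|\varphi\|_{H^{r+1}}\le\varepsilon$, the map $v\mapsto\pr_1(v,g_L(v))$ is
$C\varepsilon$-close in $C^1$ to a linear surjection. Complete that surjection to
a linear isomorphism by adding $D'-D$ linear coordinates. The same coordinates
complete the perturbed map to a diffeomorphism, whose Jacobian determinant is
uniformly bounded above and below. Hence there are balls $V'\subset V$ about
$v^*$ and $O$ about $x^*$ with two properties, uniformly for small $\varepsilon$.
The map pushes Lebesgue measure on $V'$ forward to at least $c$ times Lebesgue
measure on $O$. Also $\pr_l(v,g_L(v))\notin O$ for $v\in V'$ and $l\ne1$.

Let $\psi$ be supported in $O$, with $\|\varphi+\psi\|_{H^{r+1}}\le\varepsilon$.
Since $\DEL(L+\psi)$ is Lipschitz, for $v\in V'$ we have
\[
|g_{L+\psi}(v)-g_L(v)|\ge c\,|\DEL(L+\psi)(v,g_L(v))|
=c\,\big|\nabla_1\psi\big(\pr_1(v,g_L(v))\big)\big| .
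\]
Therefore
\begin{equation}\label{eq:sep}
\|g_{L+\psi}-g_L\|_{\Leb^p(V)}\ge c\,\|\nabla_1\psi\|_{\Leb^p(O)} .
\end{equation}

\emph{Step 2: a random density.}
For each $N$ choose $2qN$ disjoint balls of radius $cN^{-1/D}$ in $O$. Rescaling
one bump function gives functions $\psi_{N,j}$ supported in these balls, with
\[
\|\psi_{N,j}\|_{H^{r+1}}\le1,\qquad
\|\nabla_1\psi_{N,j}\|_{\Leb^p}\ge cN^{-\beta_p}.
\]
Choose $N_k\to\infty$ with $2^ka_{N_k}\to0$, and put
\[
\varphi=\varepsilon\sum_{k\ge1}2^{-k}\theta_k\psi_{N_k,j_k}.
\]
Here $\theta_k\in\{0,1\}$ and $j_k\in\{1,\dots,2qN_k\}$ are independent and
uniformly distributed.

Fix $k$. Condition on the randomness of the estimator and on all $\theta_i,j_i$
with $i\ne k$. When $\theta_k=0$, the estimator $\hat g_{N_k}$ sees $N_k$
stencils that do not depend on $j_k$. Their $qN_k$ cells miss at least half of
the balls. If ball $j_k$ is missed, these stencils also solve the equation with
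$\theta_k=1$. By induction over the queries, the estimator then returns the same
function for both values of $\theta_k$. By \eqref{eq:sep}, for one of these
values its error is at least $c\varepsilon2^{-k}N_k^{-\beta_p}$. This exceeds
$a_{N_k}N_k^{-\beta_p}$ for large $k$.

So for large $k$ the probability in the theorem at $N=N_k$, averaged over
$\varphi$, is at least $\frac14$. By the reverse Fatou lemma, the average of its
upper limit is also at least $\frac14$. Some $\varphi$ therefore has the asserted
property. \qed

\section{Summary and further directions}\label{sec:sum}

For cells with at least three vertices, the discrete Euler--Lagrange equation
becomes an additive relation in suitable coordinates. This has two consequences.
Non-degeneracy of a consistent density at one point implies non-degeneracy on the
whole observed region, and a generic prior mean provides it at that point.
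Moreover, residuals can be controlled from as few samples as a function on a
single cell. Together these facts turn the convergence theorem of
\cite{OffenPDE} into a guarantee for predictions with the optimal exponent.

Some questions remain open. The upper and lower bounds differ by a power of
$\log N$. The results concern a neighbourhood of the observed region, and they do
not exclude further roots of the learned equation far from it. We have not
tracked the dependence of the constants on the mesh widths. Finally, measurement
errors are treated in the worst case, so the bounds do not show that random
errors of fixed size average out.

\appendix

\section{The Gaussian kernel}\label{app:gauss}

The experiments in \cite{OffenPDE} use $K(x,x')=\exp(-|x-x'|^2/2)$ and quadratic
densities. The space $B$ of this kernel contains no non-zero polynomial
\cite{Minh}. For the scalar wave equation, no other choice of Lagrangian repairs
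this. Indeed, if $L\in B$ is consistent on $W$, then $\partial_1\partial_2L$ is
constant on the open set $\pr_1W$, by Corollary~\ref{cor:rigid}. But $L$ extends
to a real-analytic function on $\R^3$ whose derivatives vanish at infinity. So
the constant is zero, and $\DEL(L)=0$ on $\mathcal U$. This situation is
therefore outside the exact case. Theorem~\ref{thm:rate} covers it with an
exponentially small $\eta$.

\begin{corollary}\label{cor:gauss}
Let $K$ be the Gaussian kernel and $\Lr$ a polynomial. Let
Assumptions~\ref{ass:W} and~\ref{ass:data} hold, with exact measurements. Take
$\eta=e^{-N}$, and draw $Z$ uniformly from $[-1,1]^{d\times d}$, independently of
the data. For every compact $Q\subset W$ and every $b>0$, almost surely $y_N$
exists for all large $N$ and $\sup_Q|y_N-y|=O(N^{-b})$.
\end{corollary}

\begin{proof}
The space $B$ embeds continuously into $H^{r+1}(\Omega)$ for every $r$. We may
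assume that $\Lr$ is normalised. Write $\xi=x-x_b$. The expansion
$K=e^{-|\xi|^2/2}e^{-|\xi'|^2/2}\sum_\gamma\xi^\gamma\xi'^\gamma/\gamma!$ shows
that, for polynomials,
\[
\Big\|e^{-|\xi|^2/2}\sum_\gamma a_\gamma\xi^\gamma\Big\|_B^2
\le\sum_\gamma\gamma!\,a_\gamma^2 .
\]
For $(|\xi|^2/2)^j/j!$ the right-hand side equals
$\sum_{|\gamma|=j}(2\gamma)!/(4^j\gamma!^2)\le(j+1)^D$. Multiplying a polynomial
of degree $k$ by a coordinate increases the right-hand side by a factor of at
most $k+1$. Hence
\[
L^\flat=\Lr\,e^{-|\xi|^2/2}\sum_{j=0}^N\frac{(|\xi|^2/2)^j}{j!}
\]
has norm at most $R=CN^a$, where $a$ depends only on $D$ and the degree of $\Lr$.
Furthermore,
\[
\Lr-L^\flat=\Lr\int_0^{|\xi|^2/2}\frac{e^{-s}s^N}{N!}\,\dd s .
\]
This function vanishes with its gradient at $x_b$. Its $C^2(\overline\Omega)$
norm is at most $C^N/N!$, which is below $e^{-N}$ for large $N$. So
Assumption~\ref{ass:approx} holds.

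Apply Theorem~\ref{thm:rate} with $\delta=N^{-2}$. By the Borel--Cantelli lemma,
almost surely its conclusions hold for all large $N$, with
$\kappa\le CN^{2d+3ad}$ and $h=(\log N/N)^{1/D}$. The exponent $2d+3ad$ does not
depend on $r$. For sufficiently large $r$ we therefore have
$\kappa^3h^{\alpha-1}\to0$ and $\kappa h^\alpha=O(N^{-b})$. The pointwise bound
$|y_N-y|\le C\kappa h^\alpha$ from Step 3 of the proof of
Theorem~\ref{thm:rate} gives the claim.
\end{proof}

\end{document}
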